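# THE OPTIMISM OF CROSS-VALIDATION IN TIME SERIES REGRESSION WITH MANY REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary cross-validation is widely held to be valid for time series whose errors are martingale differences. We determine what remains of this principle when the number $d$ of regressors is proportional to the sample size $n$. The series is a centred, stationary, Lipschitz function of Gaussian innovations with geometrically fading memory. It may be nonlinear, and the errors may feed back into all the regressors. For ridge regression, and for least squares under nondegeneracy conditions, we find the asymptotic error at any held-out time, for any training set of size proportional to $n$. For least squares in a correctly specified model with martingale errors of variance $\sigma^2$, and $d/n$ bounded away from one, the leave-one-out score is asymptotically at most $\sigma^2/(1-d/n)$, while the prediction error is at least that large. We find the exact order of the gap. In a stable Gaussian vector autoregression of fixed order with companion matrix $A$, the gap vanishes if and only if $n^{-1}\operatorname{tr}A^k\to0$ for every $k\ge1$. The same criterion governs random $K$-fold cross-validation if $K$ is large, or $d/n$ is small, or there is no feedback.

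**Keywords.** Cross-validation; martingale errors; prediction error; vector autoregression; random matrices; linear interpolation.

## 1. INTRODUCTION

Burman and Nolan (1992) argued that cross-validation does not owe its success to the independence of the training and test samples, and that a martingale structure in the errors is enough. They proved this for spline estimates of the prediction function of a Markov process, with at most $n^{1-\alpha}$ knots. The principle was carried over to $K$-fold cross-validation of autoregressions by Bergmeir *et al.* (2018). It is the usual reason for doing without the gaps that Burman *et al.* (1994) place around each test point. Lusompa (2025) points out that a finite-sample bias remains.

Cross-validation is most needed when the number $d$ of fitted coefficients is comparable to $n$. For independent observations, the leave-one-out method is still consistent in that case (Rahnama Rad and Maleki, 2020; Patil *et al.*, 2021). The aim of this paper is to decide whether martingale errors can still take the place of independence. We show that they cannot, and we find the condition that can.

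A heuristic argument shows what happens. Regress $Y_s$ on $X_s\in\mathbb R^d$ over a training set $S$, and let $e_t$ be the residual at time $t$. Let $e_t^\circ$ be the residual when all observations near $t$ are omitted from the fit, so that $e^\circ_t$ is a genuine out-of-sample error. The updating formula of least squares suggests

$$e_t^\circ\approx e_t+\sum_{s\in S}\delta_{t-s}e_s. \tag{1.1}$$

Here $\delta_k$ is the cross-leverage of two observations $k$ steps apart, and is of order $d/n$ for autocorrelated regressors. A held-out residual is therefore a filtered version of the genuine errors. If these were uncorrelated, the filter would have no effect to first order in $d/n$, which is the principle of Burman and Nolan. When $d/n$ does not vanish, terms of every order contribute. Our main finding is that, for leave-one-out cross-validation of least squares with martingale errors, their sum always has the same sign. Under the conditions of Section 2, and up to terms that tend to zero,

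$$\text{cross-validation score}\ \le\ \frac{\sigma^2}{1-d/n}\ \le\ \text{prediction error}. \tag{1.2}$$

The middle term is the common value for independent data. Thus dependence can only make the predictor worse, and can only make it look better. The gap has the exact order of

$$D_n=\sum_{k\ge1}\big[n^{-1}\operatorname{tr}\{\Gamma(0)^{-1}\Gamma(k)\}\big]^2,\qquad \Gamma(k)=E(X_{t+k}X_t'). \tag{1.3}$$

Two earlier works are closest to ours. Atanasov *et al.* (2024) derive the risk of ridge regression with correlated samples, also at correlated test points, and show that generalized cross-validation fails. Their design is Gaussian, its covariance is a product of a temporal and a cross-sectional factor, and their noise is independent of the design, which excludes autoregressions. For other dependent designs see Luo *et al.* (2024), Moniri and Hassani (2024) and Lahiry and Tieplova (2026). Mikusheva and Sølvsten (2023) allow linear feedback in finitely many directions. They show that least squares is then inconsistent and, for one-period feedback, that the residual variance is biased downward. The latter result corresponds to the left half of (1.2) in their model. We assume neither a product structure nor any particular form of feedback. To our knowledge, the general law for held-out errors, the right half of (1.2) and the criterion (1.3) are new.

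Section 2 states the results, and Section 3 evaluates them in an example. Section 4 collects some lemmas. The proofs are in Section 5.

## 2. THE MAIN RESULTS

For each $n$, let $Z_t=(Y_t,X_t')'\in\mathbb R^{1+d}$ be a stationary process. Its law and $d$ may depend on $n$. The constants $M$, $\rho\in(0,1)$, $\eta\in(0,1)$ and $\lambda\ge0$ are fixed, and $c,C$ denote positive constants that depend only on them. We use three conditions.

(i) We have $d\le Mn$, $EZ_t=0$ and $Z_t=G(\xi_t,\xi_{t-1},\ldots)$. The $\xi_t$ are independent standard Gaussian vectors of any finite dimension, and, in Euclidean norms,
$$|G(x)-G(y)|\le M\sum_{k\ge0}\rho^k|x_k-y_k|.$$

(ii) For every unit vector $v$ and every finite set $J$ of times, $(v'X_t)_{t\in J}$ has a density bounded by $M^{|J|}$.

(iii) We have $Y_t=\beta'X_t+\varepsilon_t$, with $E(\varepsilon_t\mid X_s,\,s\le t;\ \varepsilon_s,\,s<t)=0$ and $\sigma^2=E\varepsilon_t^2\ge1/M$.

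For a nonrandom set $S\subset\{1,\ldots,n\}$, let $\hat\beta_S$ minimize

$$n^{-1}\sum_{s\in S}(Y_s-b'X_s)^2+\lambda|b|^2 .$$

Call $S$ *admissible* if either $\lambda>0$ and $|S|\ge\eta n$, or $\lambda=0$, (ii) holds and $|S|\ge d+\eta n$. As in Akaike (1970), the prediction error $\mathrm{PE}_S$ is the mean squared error of $\hat\beta_S$ on an independent copy of the process, given the data.

Write $\int$ for the average over $\omega\in[-\pi,\pi]$. For an even function $g$, put $g_k=\int g\cos k\omega$. For such $g$, and a symmetric matrix $B$ indexed by $S$, define

$$T_S(g)=(g_{s-t})_{s,t\in S},\qquad g_{[t]}=(g_{t-s})_{s\in S},\qquad \langle B\rangle(\omega)=n^{-1}\sum_{s,t\in S}B_{st}\cos\{(s-t)\omega\}.$$

Let $F(\omega)=\sum_k\Gamma(k)\cos k\omega$, which is a nonnegative definite matrix. Let $R_b$ be the spectral density of $Y_t-b'X_t$, scaled so that $\int R_b$ is its variance.

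The cross-leverages in (1.1) are the Fourier coefficients of the function $\delta\ge0$ that solves

$$\delta(\omega)=n^{-1}\operatorname{tr}\{F(\omega)P\},\qquad P=\Big(\int wF+\lambda I\Big)^{-1},\qquad w=\langle W\rangle,\qquad W=T_S(1+\delta)^{-1}. \tag{2.1}$$

Let $b_*$ minimize $\int wR_b+\lambda|b|^2$, and put $r_*=R_{b_*}$. Define $r$ by

$$r=r_*+\mathcal T\mathcal Er,\qquad \mathcal Eg=\langle WT_S(g)W\rangle,\qquad \mathcal Tg(\omega)=n^{-1}\operatorname{tr}\Big\{F(\omega)P\Big(\int gF\Big)P\Big\}. \tag{2.2}$$

Finally, for $t\notin S$, put

$$\phi_{t,S}(\omega)=e^{it\omega}-\sum_{s\in S}\psi_se^{is\omega},\qquad \psi=W\delta_{[t]}.$$

This is the error filter of the best linear interpolation at $t$, from the times in $S$, of a series with spectral density $1+\delta$.

**THEOREM 2.1.** *Assume (i), and let $S$ be admissible. Then (2.1) and (2.2) have unique bounded solutions. Uniformly in $S$ and in $t\in\{1,\ldots,n+1\}\setminus S$,*

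$$\mathrm{PE}_S=\int r+o_P(1),\qquad E(Y_t-\hat\beta_S'X_t)^2=\int|\phi_{t,S}|^2r+o(1).$$

*The average of $(Y_t-\hat\beta_S'X_t)^2$ over a nonrandom set of such $t$, of size proportional to $n$, differs from its expectation by $o_P(1)$.*

Write $\hat\beta$ and $\mathrm{PE}$ when $S=\{1,\ldots,n\}$, and $\hat\beta_{-t}$ when $t$ is removed from this set. The leave-one-out score and the error in forecasting the next observation are

$$\mathrm{CV}=n^{-1}\sum_{t=1}^n(Y_t-\hat\beta_{-t}'X_t)^2,\qquad \mathrm{FE}=E(Y_{n+1}-\hat\beta'X_{n+1})^2 .$$

By the *stationary equations* we mean (2.1) and (2.2) with the definitions of $w$ and $\mathcal E$ replaced by $w=1/(1+\delta)$ and $\mathcal Eg=w^2g$.

**COROLLARY 2.2.** *Assume (i), and let $\{1,\ldots,n\}$ be admissible. If $w$ and $r$ solve the stationary equations, then, up to terms $o_P(1)$,*

$$\mathrm{PE}=\int r,\qquad \mathrm{FE}=\frac{\int wr}{\exp\int\log w},\qquad \mathrm{CV}=\frac{\int w^2r}{(\int w)^2}. \tag{2.3}$$

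So far the errors have been arbitrary. Martingale errors force an ordering.

**THEOREM 2.3.** *Assume (i)–(iii), $\lambda=0$ and $\gamma=d/n\le1-\eta$. Then*

$$\mathrm{CV}-o_P(1)\le\frac{\sigma^2}{1-\gamma}\le\min(\mathrm{PE},\mathrm{FE})+o_P(1)$$

*and*

$$cD_n-o_P(1)\le\mathrm{PE}-\mathrm{CV}\le CD_n+o_P(1).$$

*The last display also holds with $\mathrm{FE}$ in place of $\mathrm{PE}$. Hence $\mathrm{CV}$ is consistent for either error if and only if $D_n\to0$.*

Now fix $K\ge2$. Assign each time to one of $K$ folds, uniformly, independently, and independently of the data. Let $\mathrm{CV}_K$ be the average of the $K$ validation scores. Let $\mathrm{PE}_K$ be the average prediction error of the $K$ fitted predictors, so that the reduced size of the training sets plays no part in the comparison.

**THEOREM 2.4.** *Assume (i)–(iii), $\lambda=0$ and $d/n\le1-1/K-2\eta$. Then*

$$|\mathrm{PE}_K-\mathrm{CV}_K|\le CD_n+o_P(1).$$

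*There are constants $D_0>0$ and $K_0$, depending only on $M,\rho,\eta$, such that*

$$\mathrm{PE}_K-\mathrm{CV}_K\ge cD_n-o_P(1)$$

*in each of the following cases: (a) $E(X_s\varepsilon_t)=0$ for all $s,t$; (b) $D_n\le D_0$; (c) $K\ge K_0$.*

REMARKS

1. Let $U_t$ be a centred Gaussian vector autoregression of fixed order $q$. Suppose that its companion matrix satisfies $\|A^k\|\le C\rho^k$ and that its innovation covariance lies between $cI$ and $CI$. Let $X_t$ stack $U_{t-1},\ldots,U_{t-q}$, and let $Y_t$ be a coordinate of $U_t$. Conditions (i) and (iii) are clear. The spectral density of $v'X_t$ is at least $c\sum_j|p_j(e^{i\omega})|^2$, where the $p_j$ are polynomials of degree less than $q$ whose coefficients are the entries of $v$. Geometric means are superadditive, and $\exp\int\log|p_j|^2\ge4^{-q}\int|p_j|^2$ by Mahler's inequality. So the innovation variance of $v'X_t$ is bounded below, which gives (ii).

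2. In that model $\Gamma(k)=A^k\Gamma(0)$, so $D_n=\sum_{k\ge1}(n^{-1}\operatorname{tr}A^k)^2$. Leave-one-out cross-validation is therefore consistent exactly when $n^{-1}\operatorname{tr}A^k\to0$ for each $k\ge1$.

3. All three conditions hold for the nonlinear system $X_{t+1}=m(X_t)+\xi_t$, $Y_t=\beta'X_t+\xi_{t,1}$, if $m$ is odd and $\rho$-Lipschitz and $|\beta|$ is bounded. For $\lambda>0$, Theorem 2.1 and Corollary 2.2 need only (i). They then cover any centred Lipschitz features of such a chain, for example a fixed set of continuous B-splines in each coordinate. A number of lags proportional to $n$ is not covered.

4. We always have $D_n\le C(d/n)^2$, whereas the cost of estimation is of order $d/n$. This agrees with Burman and Nolan (1992). Their theorem concerns $d=o(n)$, on a finer scale than our $o_P(1)$ terms.

5. The interpolation weights satisfy $|\psi|\le C\rho^{\operatorname{dist}(t,S)}$. By Theorem 2.1, a gap between training and test times that grows, however slowly, removes the bias.

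6. We have not determined the sign of $\mathrm{PE}_K-\mathrm{CV}_K$ when (a), (b) and (c) all fail, although Theorem 2.1 still gives its value.

## 3. SOME NUMERICAL RESULTS

### 3.1. *Least squares*

Let $U_t$ consist of $d$ independent Gaussian first-order autoregressions, with coefficient $a\in(0,1)$ and unit innovation variance. Take $X_t=U_{t-1}$ and $Y_t=U_{t,1}$, and let $d/n\to\gamma$. Then $F=gI$ with $g=|1-ae^{i\omega}|^{-2}$, and $\delta=\kappa g$ for a constant $\kappa$. For some $b\in(0,a)$ we can factor

$$\kappa+1/g=(a/b)|1-be^{i\omega}|^2 .$$

Let $\lambda=0$ and $\gamma<1$. The identity $\int w=1-\gamma$ gives

$$b=\frac{2a(1-\gamma)}{1+a^2+R},\qquad R=\{(1-a^2)^2+4a^2\gamma^2\}^{1/2}.$$

Moreover $b_*=(b,0,\ldots,0)'$, $wr_*=b/a$, and $r-r_*$ is a multiple of $g$. Substitution in (2.2) and (2.3) yields the limits

$$\mathrm{CV}=\frac{2}{(1-\gamma)(1+a^2+R)},\qquad \mathrm{FE}=1+\frac{\gamma}{1-\gamma^2}\Big\{1+\frac{\gamma(1+a^2)}R\Big\},$$

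$$\mathrm{PE}=1+\frac{(a-b)^2+(1-b^2)(\mathrm{FE}-1)}{1-a^2}.$$

TABLE I

LIMITS COMPUTED FROM THESE FORMULAE

| $\gamma$ | $a$ | CV | $1/(1-\gamma)$ | FE | PE |
|---|---|---|---|---|---|
| 0.1 | 0.5 | 1.107 | 1.111 | 1.118 | 1.13 |
| 0.1 | 0.9 | 1.073 | 1.111 | 1.171 | 1.42 |
| 0.1 | 0.99 | 1.020 | 1.111 | 1.202 | 5.85 |
| 0.5 | 0.5 | 1.859 | 2.000 | 2.129 | 2.52 |
| 0.5 | 0.9 | 1.465 | 2.000 | 2.323 | 8.92 |

As $a\to1$, these limits satisfy $\mathrm{CV}-1\to\gamma^2/(1-\gamma^2)$, $\mathrm{FE}-1\to2\gamma/(1-\gamma^2)$ and $\mathrm{PE}\to\infty$. Cross-validation then detects only a fraction $\gamma/2$ of the excess forecast error. The factor 2 matches the result of Ing (2001) for a single random walk.

Model selection suffers accordingly. Consider a second correct model, with regressors $U_{t-1,1}$ and about $\gamma_2n$ independent Gaussian white noises. It has $D_n\to0$, so all three of its errors tend to $1/(1-\gamma_2)$. If $\gamma^2<\gamma_2<\gamma$ and $a$ is near one, cross-validation selects the larger model with probability tending to one. The resulting ratio of prediction errors can be made arbitrarily large.

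### 3.2. *Ridge regression*

Take $\gamma>1$ in the same example, and let $\lambda\downarrow0$ in the stationary equations. From $\gamma-\kappa\lambda=\int(1-w)<1$ we get $\kappa\to\infty$. Hence $\kappa wg\to1$, $b_*\to0$ and $r\to\gamma g/(\gamma-1)$, so that

$$\mathrm{CV}\to\frac{\gamma}{(\gamma-1)(1+a^2)},\qquad \mathrm{PE}\to\frac{\gamma}{(\gamma-1)(1-a^2)}.$$

If $\gamma>1+a^{-2}$ and $\lambda$ is small, the score is below the innovation variance. Cross-validation then prefers the fit to the true prediction function, although its prediction error exceeds that of the zero predictor.

## 4. PRELIMINARIES

Condition (i) is assumed from now on. Let $\mathbf Z$ be the matrix with rows $Z_1',\ldots,Z_{n+1}'$. Define $\Gamma_Z$ and $F_Z$ for $Z_t$ as $\Gamma$ and $F$ were defined for $X_t$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. For functions, $\operatorname{sd}(g)=\|g-\int g\|_2$. Call an even function $g$ *regular* if $|g_k|\le C\rho^{|k|}$. Put $Z_t^L=E(Z_t\mid\xi_t,\ldots,\xi_{t-L})$.

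**LEMMA 4.1.**

*(a) For unit $v$ and $q\ge1$, the $L^q$ norms of $v'Z_t$ and $v'(Z_t-Z_t^L)$ are at most $C\sqrt q$ and $C\sqrt q\,\rho^L$. Also $\|\Gamma_Z(k)\|\le C\rho^{|k|}$.*

*(b) A function of $\mathbf Z$ that is 1-Lipschitz for $\|\cdot\|_{\rm F}$ deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$. For $x\ge C$, $\Pr(\|\mathbf Z\|>x\sqrt n)\le e^{-cnx^2}$. Both statements also hold for $Z^L$.*

*(c) Under (ii), $\int wF\ge cI$ whenever $0\le w\le1$ and $\int w\ge\eta$.*

*(d) Under (ii), if $|S|\ge d+\eta n/2$ and $0<x\le c$, the smallest singular value of $(X_s')_{s\in S}$ is below $x\sqrt n$ with probability at most $2x^{cn}$.*

For a bounded even $\delta\ge0$, define $w$ and $P$ as in (2.1), and put $\Phi\delta=n^{-1}\operatorname{tr}(FP)$. The next lemma holds both for an admissible $S$ and for the stationary equations. In the stationary case, $|S|/n$ is to be read as 1.

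**LEMMA 4.2.**

*(a) $\Phi$ has a unique bounded fixed point $\delta$. It satisfies $\delta\le C$, $c\le w\le1$ and $\|P\|\le C$.*

*(b) If $0\le\tilde\delta\le C_1$, then $\|\tilde\delta-\delta\|_\infty\le C_2\|\tilde\delta-\Phi\tilde\delta\|_\infty$, where $C_2$ depends only on $C_1$ and the fixed constants.*

*(c) $\mathcal T$ and $\mathcal E$ are self-adjoint and preserve nonnegativity. They satisfy $\mathcal E(1+\delta)=w$ and $\mathcal Tw\le\delta$, with equality if $\lambda=0$. The operator $I-\mathcal T\mathcal E$ has an inverse that preserves nonnegativity and has norm at most $C$ on bounded functions. The functions $\delta$ and $r$ are regular.*

**LEMMA 4.3.** *Let $S$ be admissible with $|S|\ge(1-x)n$, and let $\delta_S,r_S$ be its solutions. Let $\delta,w,r$ solve the stationary equations. Then*

$$\|\delta_S-\delta\|_\infty+\|r_S-r\|_\infty\le C(x+1/n)^{1/2}.$$

*If $t\notin S$ and $S$ contains every $s$ with $0<|s-t|\le\ell$, then*

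$$\big\||\phi_{t,S}|^2-w^2/(\textstyle\int w)^2\big\|_1\le\epsilon(\ell)+C(x+1/n)^{1/2},$$

*where $\epsilon(\ell)\to0$ as $\ell\to\infty$, at a rate depending only on the fixed constants. If $S=\{1,\ldots,n\}$, then $\big\||\phi_{n+1,S}|^2-w/\exp\int\log w\big\|_1\to0$.*

**LEMMA 4.4.** *Assume (ii), (iii) and $\lambda=0$, and put $\zeta=r-\sigma^2(1+\delta)$. For an admissible $S$, and for the stationary equations,*

$$cD_n\le\operatorname{sd}(\delta)^2\le CD_n,\qquad \zeta=r_*-\sigma^2+\mathcal T\mathcal E\zeta,\qquad\|\zeta\|_\infty\le C\operatorname{sd}(\delta).$$

*With $f(\omega)=\sum_{k\ge1}E(X_t\varepsilon_{t-k})\cos k\omega$,*

$$b_*-\beta=P\int wf,\qquad r_*-\sigma^2=-2(b_*-\beta)'f+(b_*-\beta)'F(b_*-\beta). \tag{4.1}$$

*For an admissible $S$ and $t\notin S$,*

$$\int r-\int|\phi_{t,S}|^2r=\sigma^2\delta_{[t]}'W\delta_{[t]}+2\psi'\zeta_{[t]}-\psi'T_S(\zeta)\psi, \tag{4.2}$$

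*and this is at most $CD_n$ in absolute value.*

These four lemmas are proved last.

## 5. THE PROOFS

The proof of Theorem 2.1 adapts the leave-one-out resolvent method of random matrix theory (Silverstein and Bai, 1995). It uses concentration of measure in the manner of Louart and Couillet (2018).

Write $U\prec x_n$, or $U=O_\prec(x_n)$, if for every $q$ and $\epsilon>0$ the $L^q$ norm of $U$ is $O(n^\epsilon x_n)$, uniformly in all indices. This relation respects products, sums of $(\log n)^C$ terms and maxima of $n^C$ terms.

Fix an admissible $S$. Put $\Lambda_0=\operatorname{diag}(1,\lambda,\ldots,\lambda)$ and $\Lambda=\Lambda_0+\theta B$, where $0\le\theta\le1$ and $B$ is nonrandom with $0\le B\le CI$. For an interval $J$ put

$$\Sigma_J=n^{-1}\sum_{s\in S\setminus J}Z_sZ_s' .$$

Let $\mathcal G$ be the set of data matrices for which $\|\mathbf Z\|\le C\sqrt n$ and $\Sigma_J+\Lambda_0\ge c_0I$ for all intervals $J$ with at most $\eta n/2$ points. The quadratic form of $\Sigma_J+\Lambda_0$ at $(v_0,v)$ is

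$$n^{-1}\sum_{s\in S\setminus J}(v_0Y_s+v'X_s)^2+v_0^2+\lambda|v|^2 .$$

So Lemma 4.1(b) and (d) give $\Pr(\mathbf Z\notin\mathcal G)\le Ce^{-cn}$ for suitable $C$ and $c_0$. They also show that every moment of $|\hat\beta_S|$ is bounded for large $n$.

Let $Q_J$ be obtained by applying $x\mapsto1/\max(x,c_0)$ to the eigenvalues of $\Sigma_J+\Lambda$, and put $Q=Q_\emptyset$. Then $Q_J$ is bounded, depends only on observations outside $J$, and equals $(\Sigma_J+\Lambda)^{-1}$ on $\mathcal G$. Every variable below has polynomially bounded moments. Identities valid on $\mathcal G$ may therefore be used freely, at a cost smaller than any power of $1/n$.

By the resolvent identity, $Q$ is a $Cn^{-1/2}$-Lipschitz function of $\mathbf Z$ on $\mathcal G$. A real Lipschitz function on $\mathcal G$ extends to all matrices with the same constant. Hence, by Lemma 4.1(b),

$$H-EH\prec n^{-1/2}\quad\text{if $H$ is $O(n^{-1/2})$-Lipschitz on }\mathcal G. \tag{5.1}$$

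Put $L=\lceil\log^2n\rceil$. Until the end of the proof of Theorem 2.1, replace $Z_t$ by $Z_t^L$. By Lemma 4.1(a), this changes $\mathbf Z$ in every $L^q$, and $F_Z$ uniformly, by less than any power of $1/n$. After the constants in $\mathcal G$ are relaxed by a factor of two, the new matrix too lies in $\mathcal G$ except with probability smaller than any such power. The replacement thus has a negligible effect on every quantity studied. Groups of observations more than $L$ apart are now independent.

Define the nonrandom quantities

$$\tilde\delta=n^{-1}\operatorname{tr}(F_Z\,EQ),\qquad\tilde W=T_S(1+\tilde\delta)^{-1},\qquad\tilde w=\langle\tilde W\rangle,\qquad N=I-T\tilde W .$$

Here $T=T_{\{1,\ldots,n+1\}}(\tilde\delta)$, and $\tilde W$ is padded with zeros. If $\Pi$ is the coordinate projection onto $S$, direct multiplication gives $N=(I+T\Pi)^{-1}$ and $\Pi N=\tilde W$. For $t\notin S$, row $t$ of $N$ holds the coefficients of the filter $\tilde\phi_{t,S}$ built from $\tilde\delta$. The following lemma makes (1.1) precise.

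**LEMMA 5.1.** *Let $v$ be a nonrandom unit vector, and put $J_t=[t-2L^2,t+2L^2]$. For $1\le t\le n+1$,*

$$Z_t'Qv=\sum_{|s-t|\le L^2}N_{ts}Z_s'Q_{J_t}v+O_\prec(n^{-1/2}),\qquad Z_t'Qv\prec1,\qquad|(Q_{J_t}-Q)v|\prec n^{-1/2}.$$

PROOF OF LEMMA 5.1. Put $I_t=[t-L,t+L]$, $e_t=Z_t'Qv$ and $e_t^\circ=Z_t'Q_{I_t}v$. By independence and Lemma 4.1(a), $e_t^\circ\prec1$. The resolvent identity gives

$$e_t^\circ=e_t+\sum_{s\in S\cap I_t}\Delta_{ts}e_s,\qquad\Delta_{ts}=n^{-1}Z_t'Q_{I_t}Z_s. \tag{5.2}$$

We first show that

$$\Delta_{ts}=\tilde\delta_{t-s}+O_\prec(n^{-1/2})\qquad(s\in S\cap I_t). \tag{5.3}$$

With $J=[t-2L,t+2L]$,

$$\Delta_{ts}=n^{-1}Z_t'Q_JZ_s-n^{-2}\sum_{u\in S\cap(J\setminus I_t)}(Z_t'Q_JZ_u)(Z_u'Q_{I_t}Z_s).$$

In each summand $Z_t$ is independent of $Q_JZ_u$. The first factor is therefore $O_\prec(n^{1/2})$, and the second is $O_\prec(n)$. So the last term is $O_\prec(n^{-1/2})$.

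The pair $(Z_t,Z_s)$ is independent of $Q_J$. Given $Q_J$, the two variables $|Q_J^{1/2}(Z_t\pm Z_s)|$ are $C$-Lipschitz functions of this pair, with second moments $O(n)$. Their squares are thus within $O_\prec(n^{1/2})$ of their conditional means. By polarization,

$$n^{-1}Z_t'Q_JZ_s=n^{-1}\operatorname{tr}\{Q_J\Gamma_Z(s-t)\}+O_\prec(n^{-1/2}).$$

On $\mathcal G$, the bounded matrix $Q_J-Q$ has rank at most $4L+1$. An application of (5.1) to $n^{-1}\operatorname{tr}\{Q\Gamma_Z(s-t)\}$ now proves (5.3).

Since $\tilde\delta_k=0$ for $|k|>L$, (5.2) reads $e^\circ=(I+T\Pi)e+z$, where $\max|z_t|\le O_\prec(n^{-1/2})\max|e_s|$. That is, $e=N(e^\circ-z)$.

The matrix $T_S(1+\tilde\delta)$ has its spectrum in $[1,C]$, and its entries vanish when $|s-t|>L$. Expanding its inverse in powers of $I-T_S(1+\tilde\delta)/C$ gives $|N_{ts}|\le Ce^{-c|t-s|/L}$ (compare Demko, 1977). Thus the absolute row sums of $N$ are $O(L)$, and its entries with $|s-t|>L^2$ are smaller than any power of $1/n$.

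The crude bound $e_t\prec n^{1/2}$ gives $z_t\prec1$, and hence $e_t\prec1$. This in turn gives $z_t\prec n^{-1/2}$, so

$$e_t=\sum_{|s-t|\le L^2}N_{ts}e_s^\circ+O_\prec(n^{-1/2}).$$

For any interval $J$ of length $O(L^2)$, we now have

$$|(Q_J-Q)v|=\Big|n^{-1}Q_J\sum_{s\in S\cap J}Z_se_s\Big|\prec n^{-1/2}.$$

If $|s-t|\le L^2$, then $Z_s$ is independent of $(Q_{I_s}-Q_{J_t})v$. Hence $e_s^\circ-Z_s'Q_{J_t}v\prec n^{-1/2}$, and the lemma follows. ∎

PROOF OF THEOREM 2.1. Existence and uniqueness are part of Lemma 4.2. Put $\epsilon_n=n^{-1/3}$. The observations within $L^2$ of $t$ are jointly independent of $Q_{J_t}$. So, for unit vectors $u$ and $v$, Lemma 5.1 gives

$$E(u'Z_tZ_t'Qv)=\sum_s\tilde W_{ts}\,u'\Gamma_Z(t-s)(EQ)v+O(\epsilon_n)\qquad(t\in S), \tag{5.4}$$

$$E(Z_t'Qv)^2=\int|\tilde\phi_{t,S}|^2\,v'E(QF_ZQ)v+O(\epsilon_n)\qquad(t\notin S). \tag{5.5}$$

Sum (5.4) over $t\in S$ and divide by $n$. Since $\Sigma_\emptyset Q=I-\Lambda Q$, we obtain $\|I-(\int\tilde wF_Z+\Lambda)EQ\|=O(\epsilon_n)$. As $EQ$ is bounded, it follows that

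$$EQ=\Big(\int\tilde wF_Z+\Lambda_0+\theta B\Big)^{-1}+O(\epsilon_n) \tag{5.6}$$

in operator norm.

Put $P_Z=(\int wF_Z+\Lambda_0)^{-1}$ and $\mathbf b=(1,-b_*')'$. Block inversion gives

$$P_Z=\begin{pmatrix}0&0\\0&P\end{pmatrix}+\frac{\mathbf b\mathbf b'}{\nu},\qquad\nu=1+\int wr_*+\lambda|b_*|^2. \tag{5.7}$$

The second term is bounded and has rank one. The same decomposition holds with $\tilde w$ in place of $w$, because $\tilde w\ge c$. Taking traces against $F_Z/n$ in (5.6) therefore gives $\tilde\delta=\Phi\tilde\delta+O(\theta+\epsilon_n)$. By Lemma 4.2(b),

$$\|\tilde\delta-\delta\|_\infty=O(\theta+\epsilon_n). \tag{5.8}$$

From here on, a subscript $\theta$ marks dependence on $\theta$, and its absence means $\theta=0$. By (5.6) and (5.8), $EQ=P_Z+O(\epsilon_n)$ and $\|\tilde\phi_{t,S}-\phi_{t,S}\|_2=O(\epsilon_n)$.

Let $\iota$ be the first coordinate vector. On $\mathcal G$ we have $(1,-\hat\beta_S')'=Q\iota/\iota'Q\iota$ and $\iota'Q\iota\ge c$. By (5.1) and (5.7), $\iota'Q\iota=1/\nu+O_\prec(\epsilon_n)$. Put

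$$\tilde r(\omega)=\nu^2\,\iota'E\{QF_Z(\omega)Q\}\iota .$$

Then (5.1), applied to $\iota'Q\Gamma_Z(0)Q\iota$, and (5.5) yield the two formulae of the theorem with $\tilde r$ in place of $r$. An average of squared errors over a set of size proportional to $n$ is $O(n^{-1/2})$-Lipschitz on $\mathcal G$. So (5.1) also gives the last assertion.

It remains to show that $\tilde r=r+o(1)$ uniformly. Fix $\omega_0$, and take $B=F_Z(\omega_0)$ and $\theta=\epsilon_n^{1/2}$. By (5.8), the function $y=(\delta-\tilde\delta_\theta)/\theta$ is bounded. Hence $\tilde w_\theta=w+\theta\mathcal Ey+O(\theta^2)$, and (5.6) becomes

$$EQ_\theta=P_Z-\theta P_Z\Big\{B+\int(\mathcal Ey)F_Z\Big\}P_Z+O(\theta^2). \tag{5.9}$$

Take traces against $F_Z/n$ and use (5.7). This gives

$$y-\mathcal T\mathcal Ey=\chi+O(\theta),\qquad\chi(\omega)=n^{-1}\operatorname{tr}\{F(\omega)PF(\omega_0)P\}.$$

The resolvent identity also gives $EQ_\theta=EQ-\theta E(QBQ)+O(\theta^2)$. Compare this with (5.9), and use $\nu P_Z\iota=\mathbf b$, to get

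$$\tilde r(\omega_0)=r_*(\omega_0)+\int r_*\,\mathcal Ey+O(\theta).$$

Finally, by (2.2) and self-adjointness,

$$\int r_*\,\mathcal Ey=\int(r-\mathcal T\mathcal Er)\,\mathcal Ey=\int(\mathcal Er)(y-\mathcal T\mathcal Ey)=\mathcal T\mathcal Er(\omega_0)+O(\theta).$$

Thus $\tilde r(\omega_0)=r(\omega_0)+O(\theta)$. ∎

PROOF OF COROLLARY 2.2. Apply Theorem 2.1 and Lemma 4.3 to $\{1,\ldots,n\}$ and, with $\eta/2$ in place of $\eta$, to this set with one point removed. Letting $n$ and then $\ell$ tend to infinity gives (2.3), with $E(\mathrm{CV})$ in place of $\mathrm{CV}$. Next,

$$\mathrm{CV}=n^{-1}\sum_t\frac{(Y_t-\hat\beta'X_t)^2}{(1-l_t)^2},$$

where $l_t$ is the $t$th diagonal entry of the hat matrix. On $\mathcal G$,

$$(1-l_t)^{-1}=1+X_t'\Big(\sum_{s\ne t}X_sX_s'+n\lambda I\Big)^{-1}X_t\le C .$$

The hat matrix, and the residual vector divided by $\sqrt n$, are bounded and $Cn^{-1/2}$-Lipschitz on $\mathcal G$. So (5.1) applies to $\mathrm{CV}$. ∎

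PROOF OF THEOREM 2.3. The upper bounds $CD_n$ follow from Theorem 2.1, Lemmas 4.3 and 4.4, and the concentration of $\mathrm{CV}$ just proved. For the rest, work with the stationary equations. Denote the three expressions in (2.3) by $\mathrm{pe}$, $\mathrm{fe}$ and $\mathrm{cv}$, and put $\mu=\sigma^2/(1-\gamma)$. Since $\lambda=0$,

$$\mathcal Tw=\delta,\qquad w\delta=1-w,\qquad\int w\delta=\gamma,\qquad\int w=1-\gamma.$$

*The score is at most $\mu$.* Multiply $r=r_*+\mathcal T(w^2r)$ by $w$ and integrate. This gives $\int wr=\int wr_*+\int(1-w)wr$, that is, $\int w^2r=\int wr_*$. Now $b_*$ minimizes $\int wR_b$, and $R_\beta=\sigma^2$. Hence $\int w^2r\le\sigma^2(1-\gamma)$, or

$$\mathrm{cv}\le\mu. \tag{5.10}$$

*The errors are at least $\mu$.* The function $r_*$ is the spectral density of $\varepsilon_t+(\beta-b_*)'X_t$. By (iii), $\varepsilon_t$ is orthogonal to $X_t$ and to the past of this series. The one-step linear prediction error of the series is therefore at least $\sigma^2$. By the Kolmogorov–Szegő formula, that error equals $\exp\int\log r_*$. Thus $\int\log r_*\ge\log\sigma^2$, and $r\ge r_*>0$ almost everywhere.

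Let $\mathcal T(\omega,\omega')=n^{-1}\operatorname{tr}\{F(\omega)PF(\omega')P\}$ be the kernel of $\mathcal T$. It is symmetric and nonnegative. By the inequality of arithmetic and geometric means,

$$\int\frac{\mathcal T(w^2r)}r=\frac12\iint\mathcal T(\omega,\omega')\Big\{w(\omega')^2\frac{r(\omega')}{r(\omega)}+w(\omega)^2\frac{r(\omega)}{r(\omega')}\Big\}\ge\int w\,\mathcal Tw=\gamma.$$

Dividing the equation for $r$ by $r$ now gives $\int r_*/r\le1-\gamma$. By Jensen's inequality, $\int\log(r_*/r)\le\log(1-\gamma)$. Therefore

$$\int\log r\ge\log\mu. \tag{5.11}$$

Jensen's inequality, applied to $r$ and to $wr$, gives $\mathrm{pe}\ge\mu$ and $\mathrm{fe}\ge\mu$.

*The size of the gap.* Put $x=w/(1-\gamma)$, so that $\int x=1$ and $c\le x\le C$. Since $\delta=1/w-1$, Lemma 4.4 gives $\|x-1\|_2^2\ge cD_n$.

Let $z=(r/\mu)^{1/2}$. By (5.11), $\int z\ge1$, and so $\|z-1\|_2^2\le\mathrm{pe}/\mu-1$. By (5.10), $\int x^2z^2\le1$, and so

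$$\|xz-1\|_2^2\le2-2\int xz\le-2\int(x-1)(z-1)\le2\|x-1\|_2\|z-1\|_2 .$$

On the other hand, $xz-1=(x-1)+x(z-1)$ gives

$$\|xz-1\|_2^2\ge\|x-1\|_2^2-C\|x-1\|_2\|z-1\|_2 .$$

Hence $\|x-1\|_2\le C\|z-1\|_2$, and $\mathrm{pe}-\mathrm{cv}\ge\mathrm{pe}-\mu\ge cD_n$.

For the forecast error, put $m=\exp\int\log x$. Since $\log x\le x-1-c(x-1)^2$ for bounded $x$, we have $c\le m\le1-c\|x-1\|_2^2$. This time let $z=\{xr/(m\mu)\}^{1/2}$, which is bounded, and put $\Delta=(\mathrm{fe}-\mathrm{cv})/\mu$. Then $\int z^2=\mathrm{fe}/\mu\ge1$, and $\int z\ge1$ by (5.11). Hence $\|z-1\|_2^2\le\mathrm{fe}/\mu-1\le\Delta$. Since $\mathrm{cv}/\mu=m\int xz^2$,

$$\Delta=(1-m)\int z^2-m\int(x-1)(z^2-1)\ge c\|x-1\|_2^2-C\|x-1\|_2\,\Delta^{1/2}.$$

It follows that $\Delta\ge c\|x-1\|_2^2\ge cD_n$. ∎

PROOF OF THEOREM 2.4. Condition on the folds. Let $V$ be one fold and $S$ its complement, and put $p=1-1/K$. With probability tending to one, $S$ is admissible. By Theorem 2.1, it suffices to bound the average $\Delta$ of (4.2) over $t\in V$. Lemma 4.4 gives $|\Delta|\le CD_n$.

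In this proof, $o(1)$ refers to convergence in probability under the law of the folds. Apply the law of large numbers at each fixed lag. Uniformly over regular $g$ and $\tilde g$, it gives

$$\frac1{|V|}\sum_{t\in V}g_{[t]}'\tilde g_{[t]}=p\sum_{k\ne0}g_k\tilde g_k+o(1),\qquad\langle T_S(g)\rangle=p\int g+p^2\Big(g-\int g\Big)+o(1). \tag{5.12}$$

*Case (a).* Here $f=0$, so $r_*=\sigma^2$ and $\zeta=0$. Since $W\ge cI$, (4.2) and (5.12) give $\Delta\ge c\operatorname{sd}(\delta)^2-o(1)$.

*Case (b).* Write $1+\delta=\alpha(1+h)$ with $\int h=0$, so that $1\le\alpha\le C$. Put $v=\|h\|_2$ and $\vartheta=\sum_k|h_k|$. By Lemma 4.4, $cD_n\le v^2\le CD_n$ and $\|\zeta\|_\infty\le Cv$. Since $|h_k|\le\min(v,C\rho^{|k|})$, we have $v\le\vartheta\le Cv^{1/2}$. So $\vartheta$ is small when $D_0$ is small.

We have $W=\alpha^{-1}I+O(\vartheta)$, and hence $\psi=h_{[t]}+O(\vartheta v)$. By (4.2) and (5.12),

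$$\Delta=p\sigma^2\alpha v^2+2p\int h\zeta+O(\vartheta v^2)+o(1). \tag{5.13}$$

To bound $\int h\zeta$ from below, we expand $\zeta$ to first order. Write $\simeq$ for equality up to $O(\vartheta v)+o(1)$ in $L^2$ or Euclidean norm. We use the bounds

$$\|\langle B\rangle\|_2\le n^{-1/2}\|B\|_{\rm F},\qquad\|T_S(g)\|_{\rm F}\le n^{1/2}\|g\|_2, \tag{5.14}$$

which follow from Parseval's identity and the Cauchy–Schwarz inequality.

The identity $W=\alpha^{-1}\{I-T_S(h)\}+WT_S(h)^2$, with (5.12) and (5.14), gives $w\simeq(p-p^2h)/\alpha$. Hence $P=(\alpha/p)\Gamma(0)^{-1}+O(v)+o(1)$. As $\int f=0$, (4.1) yields

$$b_*-\beta\simeq-p\,\Gamma(0)^{-1}\int hf,\qquad r_*-\sigma^2\simeq p\sigma^2\mathcal Ph,$$

where $\mathcal Pg=2\sigma^{-2}f'\Gamma(0)^{-1}\int gf$. For even $g$ we have $\int gf=E(X_t\sum_{k\ge1}g_k\varepsilon_{t-k})$. Bessel's inequality therefore gives

$$\Big|\Gamma(0)^{-1/2}\int gf\Big|^2\le\sigma^2\sum_{k\ge1}g_k^2\le\tfrac12\sigma^2\|g\|_2^2 .$$

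So $0\le\mathcal P\le I$ on the even functions in $L^2$.

Let $\mathcal Jg=g-\int g$. By (5.12), $\mathcal E\zeta\simeq\alpha^{-2}(p\int\zeta+p^2\mathcal J\zeta)$. The kernel of $\mathcal T$ is bounded and $\mathcal Tw=\delta$. So, uniformly in $\omega$,

$$\mathcal T1=\alpha(\alpha-1)/p+O(\vartheta)+o(1).$$

Apply $\mathcal J$ to the equation for $\zeta$ in Lemma 4.4. The result is

$$\mathcal J\zeta\simeq p\sigma^2\mathcal Ph+\mathcal M\mathcal J\zeta,\qquad\mathcal M=p^2\alpha^{-2}\mathcal J\mathcal T\mathcal J.$$

The operator $\mathcal T$ is nonnegative definite, because $\int g\,\mathcal Tg=n^{-1}\|P^{1/2}(\int gF)P^{1/2}\|_{\rm F}^2$. By Schur's test, its $L^2$ norm is at most $\sup\mathcal T1$. Hence $0\le\mathcal M\le(\alpha-1)/\alpha+O(\vartheta)+o(1)$. For small $\vartheta$, the operator $\mathcal B=(I-\mathcal M)^{-1}-I$ thus satisfies $0\le\mathcal B\le\alpha-1+O(\vartheta)+o(1)$, and $\mathcal J\zeta\simeq p\sigma^2(I+\mathcal B)\mathcal Ph$. Now

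$$\int h\,(I+\mathcal B)\mathcal Ph=\int h\,\mathcal Ph+\frac12\int h\,\mathcal Bh+\int(\mathcal Bh)\big(\mathcal P-\tfrac12I\big)h\ge-\tfrac12\|\mathcal B\|v^2 .$$

Substitution in (5.13) gives

$$\Delta\ge p\sigma^2\{\alpha-p(\alpha-1)\}v^2-C\vartheta v^2-o(1)\ge(\sigma^2/2-C\vartheta)v^2-o(1).$$

This proves (b) for a sufficiently small $D_0$, which does not depend on $K$.

*Case (c).* By (b), we may assume that $D_n>D_0$. Apply Lemma 4.3 with $x=1/K+o(1)$. The proportion of $t\in V$ that fail its neighbourhood condition is at most $2\ell/K+o(1)$, and (4.2) is always bounded. So

$$\Delta\ge\mathrm{pe}-\mathrm{cv}-C\{\epsilon(\ell)+K^{-1/2}+\ell/K\}-o(1).$$

We have shown that $\mathrm{pe}-\mathrm{cv}\ge cD_n$. Choose $\ell$, and then $K_0$, so that the term subtracted is at most $cD_0/2$. ∎

PROOF OF LEMMA 4.1. We use the Gaussian concentration inequality: a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. The net arguments below are standard (Vershynin, 2018).

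(a) Put $Z_t^{-1}=0$. Given $\xi_t,\ldots,\xi_{t-k+1}$, the variable $v'(Z_t^k-Z_t^{k-1})$ is a centred $M\rho^k$-Lipschitz function of $\xi_{t-k}$. Its $L^q$ norm is therefore at most $C\sqrt q\,\rho^k$. Summing over $k$ gives the moment bounds. For $k\ge1$, $Z_{t+k}^{k-1}$ is independent of $Z_t$, which gives the bound on $\Gamma_Z(k)$.

(b) By Young's inequality, the matrix with rows $Z_t^L$ is an $M/(1-\rho)$-Lipschitz function of finitely many Gaussian variables. This gives the first claim for $Z^L$, and letting $L\to\infty$ gives it for $Z$. For the second claim, apply the first to $u'\mathbf Zv$, with $u$ and $v$ in $1/4$-nets of the unit spheres. There are at most $9^{n+d+2}$ such pairs.

(c) Let $g=v'Fv$ with $|v|=1$, so that $g\le C_1$. By (ii), $N$ consecutive values of $v'X_t$ have entropy at least $-N\log M$. The Gaussian law maximizes entropy for a given covariance, so their covariance matrix has determinant at least $c^N$. Szegő's limit theorem, $N^{-1}\log\det T_{\{1,\ldots,N\}}(g)\to\int\log g$, then gives $\int\log(g/C_1)\ge-C$. The integrand is nonpositive, so also $\int w\log(g/C_1)\ge-C$. Jensen's inequality for the density $w/\int w$ gives $\int wg\ge\eta C_1e^{-C/\eta}$.

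(d) Put $y=x^{-\eta/4}$. Suppose that the matrix has norm at most $y\sqrt n$ and smallest singular value below $x\sqrt n$. Then some $v$ in a fixed $(x/y)$-net of the sphere satisfies $\sum_{s\in S}(v'X_s)^2\le4x^2n$. By (ii) and the volume of a ball, this has probability at most $(Cx)^{|S|}$ for each $v$. The net has at most $(3y/x)^d$ points. The total probability is therefore at most $(Cx^{\eta/4})^n+e^{-cny^2}$, which is at most $2x^{cn}$ for small $x$. ∎

PROOF OF LEMMA 4.2. Put $u_\omega=(e^{is\omega})_{s\in S}$. Then $\langle B\rangle(\omega)=u_\omega^*Bu_\omega/n$ and $T_S(g)=\int g\,u_\omega u_\omega^*$. Both maps preserve order. Hence $w$ decreases and $\Phi\delta$ increases with $\delta$. Moreover $\eta/(1+\sup\delta)\le w\le1$ and $\int(1+\delta)w=|S|/n$. These facts also hold in the stationary case.

The iterates $\delta^{(0)}=0$, $\delta^{(j+1)}=\Phi\delta^{(j)}$ increase. If $\lambda>0$, they are clearly at most $C$. If $\lambda=0$, then

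$$\int\delta^{(j+1)}w^{(j+1)}\le\int\delta^{(j+1)}w^{(j)}=d/n .$$

So $\int w^{(j)}\ge\eta$ for every $j$, and Lemma 4.1(c) bounds the iterates by $C$. Their limit is a fixed point with the bounds stated in (a).

Let $0\le\tilde\delta\le C_1$, and define the distance

$$m(\delta,\tilde\delta)=\|\log(1+\delta)-\log(1+\tilde\delta)\|_\infty .$$

If this distance is $m$, the two functions $w$ agree within a factor $e^{\pm m}$, and so do $\Phi\delta$ and $\Phi\tilde\delta$. The latter are both at most some constant $C_3$. The slope of $x\mapsto\log(1+e^x)$ is at most $\kappa=C_3/(1+C_3)$ where $e^x\le C_3$. Hence $m(\Phi\delta,\Phi\tilde\delta)\le\kappa\,m(\delta,\tilde\delta)$, and so

$$m(\delta,\tilde\delta)\le m(\tilde\delta,\Phi\tilde\delta)/(1-\kappa).$$

This proves (b), and uniqueness in (a).

For (c), the kernel of $\mathcal T$ is symmetric and nonnegative. So is the kernel $n^{-1}|u_\omega^*Wu_{\omega'}|^2$ of $\mathcal E$; in the stationary case $\mathcal E$ is multiplication by $w^2$. The relations $\mathcal E(1+\delta)=w$ and $\mathcal Tw=\delta-\lambda n^{-1}\operatorname{tr}(FP^2)$ are immediate. Thus $\mathcal T\mathcal E(1+\delta)\le\delta\le(1-c)(1+\delta)$. The series $\sum_j(\mathcal T\mathcal E)^j$ therefore converges geometrically in the norm $\|g/(1+\delta)\|_\infty$. Regularity follows from Lemma 4.1(a), since $P$, $b_*$ and $\mathcal Er$ are bounded. ∎

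PROOF OF LEMMA 4.3. Put $y=(x+1/n)^{1/2}$. For regular $g$, entry $s$ of $g(\omega)u_\omega-T_S(g)u_\omega$ is $\sum_{s'\notin S}g_{s-s'}e^{is'\omega}$. So this vector has norm at most $Cy\sqrt n$. Take $g=1+\delta_S$ and $g=r_S$ to obtain, uniformly in $\omega$,

$$w_S=(1+\delta_S)^{-1}+O(y),\qquad\mathcal E_Sr_S=(1+\delta_S)^{-2}r_S+O(y).$$

Lemma 4.2(b), for the stationary equations, gives $\delta_S=\delta+O(y)$. The two versions of $w$, $P$, $r_*$ and $\mathcal T$ then also differ by $O(y)$, and Lemma 4.2(c) gives $r_S=r+O(y)$.

Let $g=1+\delta_S$. We use two classical formulae of Kolmogorov and Szegő (see Grenander and Szegő, 1958). The error filter for interpolation from all other times has modulus $g^{-1}/\int g^{-1}$. The error filter for prediction from the whole past has squared modulus $g^{-1}\exp\int\log g$.

In either problem, let $v_\ell(g)$ be the error variance when only times within $\ell$ of $t$ are used. By Pythagoras' theorem, the squared distance in $L^2(g)$ between $\phi_{t,S}$ and the limiting filter is at most $v_\ell(g)-v_\infty(g)$, with $\ell=n$ in the prediction problem. The functionals $v_\ell$ and $v_\infty$ are continuous in the uniform norm, and $v_\ell$ decreases to $v_\infty$. The regular functions $g\ge1$ form a compact set, so the convergence is uniform by Dini's theorem. Finally $1/g=w+O(y)$, and the lemma follows. ∎

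PROOF OF LEMMA 4.4. Put $\tau=n^{-1}\operatorname{tr}\{F\,\Gamma(0)^{-1}\}$, so that $\int\tau=d/n$ and $\operatorname{sd}(\tau)^2=2D_n$. Put $\bar w=\int w=(|S|-d)/n$.

By (5.14) and the resolvent identity, the map from $\delta$ to $w$ is 1-Lipschitz in $L^2$; in the stationary case this is obvious. The map sends constants to constants, so $\operatorname{sd}(w)\le\operatorname{sd}(\delta)$. For any weight $\tilde w\ge c$, the resolvent identity also gives

$$\Big\|n^{-1}\operatorname{tr}\Big\{F\Big(\int\tilde wF\Big)^{-1}\Big\}-\frac{\tau}{\bar w}\Big\|_\infty\le C\|\tilde w-\bar w\|_2. \tag{5.15}$$

Taking $\tilde w=w$ shows that $\operatorname{sd}(\tau)\le C\operatorname{sd}(\delta)$.

Conversely, let $\tilde\delta=\tau/\bar w$. The constant $\int\tilde\delta=d/(|S|-d)$ is mapped to the weight $\bar w$. So the weight associated with $\tilde\delta$ is within $C\operatorname{sd}(\tau)$ of $\bar w$ in $L^2$. By (5.15), $\|\Phi\tilde\delta-\tilde\delta\|_\infty\le C\operatorname{sd}(\tau)$. Lemma 4.2(b) then gives $\operatorname{sd}(\delta)\le C\operatorname{sd}(\tau)$.

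By (iii), $R_b=\sigma^2-2(b-\beta)'f+(b-\beta)'F(b-\beta)$, which gives (4.1). Since $\Gamma(0)\ge cI$, both $|\beta|$ and $|f|$ are bounded. As $\int f=0$, it follows that $\|r_*-\sigma^2\|_\infty\le C\operatorname{sd}(w)$. The equation for $\zeta$ follows from $\mathcal T\mathcal E(1+\delta)=\delta$, and Lemma 4.2(c) gives the bound on $\zeta$.

Finally, the left side of (4.2) equals $2\psi'r_{[t]}-\psi'T_S(r)\psi$. Substituting $r=\sigma^2(1+\delta)+\zeta$ and $\psi=W\delta_{[t]}$ gives (4.2). Its three terms are each at most $CD_n$ in absolute value, because $|\psi|\le|\delta_{[t]}|\le\operatorname{sd}(\delta)$ and $|\zeta_{[t]}|\le\|\zeta\|_\infty\le C\operatorname{sd}(\delta)$. ∎
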